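# Smoothed Analysis of Reward Transferability in Regularized Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward learned by regularized inverse reinforcement learning (IRL) from two experts transfers to new transition laws with an error controlled by the second principal angle between the experts' laws (Schlaginhaufen and Kamgarpour, 2024). This angle is positive for almost every pair of laws, which suggests that a little randomness in the environments makes transfer affordable. We determine to what extent this is true when the laws live on a fixed graph with $n$ states and are randomly perturbed by an amount $\sigma$ along its edges. For $K$ experts and $A$ actions, the answer is governed by $b=(K-1)(A-1)$. If $n=2(1+b+\dots+b^{D-1})$, the worst-case smoothed angle is $\sigma^{D+o(1)}$ as $\sigma\to0$, and $\sigma^{-2D+o(1)}$ expert samples are necessary and sufficient. On graphs of bounded degree, we further show that 1) two experts with two actions can require exponentially many samples, even for constant $\sigma$; 2) a third expert or a third action always lowers this to $n^{O(\log(2/\sigma))}$; and 3) no fixed number of experts and actions gives a bound polynomial in both $n$ and $1/\sigma$. The lower bounds hold for every algorithm, with known dynamics and nearly uniform expert policies.

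## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from the behavior of an expert (Ng and Russell, 2000). Much of its appeal is that the reward can be optimized again after the dynamics change. However, a single entropy-regularized expert reveals the reward only up to potential shaping (Ng et al., 1999; Cao et al., 2021), and a shaping term that is harmless in one environment can change the optimal policy in another.

Observing experts in two environments removes this ambiguity if a rank condition holds (Cao et al., 2021; Rolland et al., 2022). Schlaginhaufen and Kamgarpour (2024) made this quantitative. Their transfer error is proportional to $1/\sin^2(\theta_2/2)$, where $\theta_2$ is the second principal angle between the two transition laws. With a fixed discount factor, temperature and action set, and a well-spread initial distribution, all their other factors are polynomial in the number of states. The efficiency of their guarantee therefore rests on the size of $\theta_2$.

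Their example of a small angle has two states and lies close to a pair of laws violating the rank condition. A random perturbation of size $\sigma$ restores an angle of order $\sigma$. This leads us to ask: *Are small principal angles a coincidence that disappears under slight random perturbations of the environments?*

Smoothed analysis (Spielman and Teng, 2004) is designed for such questions. In a queue or a gridworld, transition probabilities vary from one environment to the next, but the set of possible moves does not. We therefore perturb arbitrary transition laws along the edges of a fixed graph.

**Contributions.** We bound the smoothed angle, and the number of samples needed for transfer, from both sides.

- We give three stable queues for which every pair satisfies the rank condition, yet has an exponentially small angle and requires exponentially many samples. This persists under all local perturbations of a fixed size. After a random perturbation, the three together require only polynomially many samples (Example 3.3).
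- For any numbers of experts and actions, we construct environments on a tree with $D$ levels for which every $\sigma$-perturbation requires $(c/\sigma)^{2D}$ samples (Theorem 3.6).
- We prove that no connected graph with as many states as this tree, and no choice of laws on it, has a worse exponent. With three experts or three actions, the angle is inverse polynomial for constant $\sigma$ and bounded degree (Theorem 3.7).
- Combined with a least-squares estimator, these bounds determine the smoothed sample complexity of reward transfer (Corollary 4.2).

## 2 Background

**Notation.** The state space $\mathcal S$ has $n\ge2$ elements, and the action space is $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. We write $\Pi_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, $\mathbf 1$ for the subspace of constant rewards, and $\log_+x=\log\max\{1,x\}$. For a transition law $P$ and $v\in\mathbb R^{\mathcal S}$, let $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and
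$$(L_Pv)(s,a)=v(s)-\gamma(Pv)(s,a).$$
Here $\gamma\in(0,1)$ is the discount factor, and we set $H=1/(1-\gamma)$.

**Regularized MDPs.** Fix a temperature $\tau>0$ and an initial distribution $\nu_0$. A policy $\pi$ has value
$$J_P(r,\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\tau\log\pi(a_t|s_t)\big].$$
The optimal policy is $\pi_{P,r}(a|s)=A^{-1}e^{(Q(s,a)-V(s))/\tau}$, where $Q=Q_{P,r}$ and $V$ solve
$$Q=r+\gamma PV,\qquad V(s)=\tau\log\Big(A^{-1}\sum_ae^{Q(s,a)/\tau}\Big)$$
(Geist et al., 2019). With this normalization, $V(s)$ lies between $\min_aQ(s,a)$ and $\max_aQ(s,a)$. The zero reward has the uniform optimal policy.

By contraction, $\|Q_{P,r}-Q_{P,r'}\|_\infty\le H\|r-r'\|_\infty$. Hoeffding's lemma then gives
$$\mathrm{KL}\big(\pi_{P,r}(\cdot|s)\,\|\,\pi_{P,r'}(\cdot|s)\big)\le \frac{H^2\|r-r'\|_\infty^2}{2\tau^2}.\tag{1}$$
The suboptimality $\mathsf{SubOpt}_P(r,\pi)=J_P(r,\pi_{P,r})-J_P(r,\pi)$ satisfies (Mei et al., 2020, Lemma 26)
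$$\mathsf{SubOpt}_P(r,\pi)=\tau\sum_s\nu^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_{P,r}(\cdot|s)\big),\tag{2}$$
where $\nu^\pi\ge\nu_0/H$ is the normalized discounted state occupancy.

**Reward equivalence.** The potential shaping subspace is $\mathcal U_P=\operatorname{im}L_P\supseteq\mathbf 1$. Adding an element of $\mathcal U_P$ to $r$ does not change $\pi_{P,r}$, and $r-\tau\log\pi_{P,r}\in\mathcal U_P$. The second principal angle $\theta_2(P,P')$ is the smallest angle between nonzero vectors of $\mathcal U_P\cap\mathbf 1^\perp$ and $\mathcal U_{P'}\cap\mathbf 1^\perp$. The rank condition states that $\mathcal U_P\cap\mathcal U_{P'}=\mathbf 1$, or equivalently that $\theta_2>0$.

## 3 Smoothed transferability

### 3.1 Problem formulation

Let $G$ be a connected undirected graph on $\mathcal S$. Let $\Gamma(s)$ consist of $s$ and its neighbors, and suppose that $|\Gamma(s)|\le\Delta$ for all $s$. We denote by $\mathcal P_G$ the set of laws whose rows $P(\cdot|s,a)$ are supported in $\Gamma(s)$. We assume $\nu_0(s)\ge1/(2n)$, so that no state is hard to observe.

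There are $K\ge2$ experts, with laws $P^0,\dots,P^{K-1}\in\mathcal P_G$. All are optimal for an unknown reward $r^{\mathsf E}\in\mathcal R=[-1,1]^{\mathcal S\times\mathcal A}$. We abbreviate $L_k=L_{P^k}$ and $\mathcal U_k=\mathcal U_{P^k}$. Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma,\tau,K,A,\Delta$.

Following Schlaginhaufen and Kamgarpour (2024), a reward $\hat r$ is *$\varepsilon$-transferable* to $P$ if $\mathsf{SubOpt}_P(r^{\mathsf E},\pi_{P,\hat r})\le\varepsilon$. Our learner knows the experts' laws, and may choose adaptively which expert to watch and when to restart a trajectory. It succeeds if its output is $\varepsilon$-transferable to every law in $\mathcal P_G$. Let $N^\star(\varepsilon)$ be the least total number of observed state-action pairs with which some learner succeeds with probability at least $2/3$ for every $r^{\mathsf E}\in\mathcal R$.

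**Definition 3.1 (Perturbations).** Let $\bar P^0,\dots,\bar P^{K-1}\in\mathcal P_G$ be nominal laws and $\sigma\in(0,1]$. A *$\sigma$-perturbation* is any tuple
$$P^k=(1-\sigma)\bar P^k+\sigma Z^k,\qquad Z^k\in\mathcal P_G.$$
It is *$\sigma$-smoothed* if all rows $Z^k(\cdot|s,a)$ are independent and uniformly distributed on the probability simplex over $\Gamma(s)$.

To treat more than two experts, we use the following extension of the second principal angle.

**Definition 3.2 (Joint angle).** The joint angle $\alpha\in[0,1]$ of $P^0,\dots,P^{K-1}$ is given by
$$\alpha^2=\min_{r\perp\mathbf 1,\ \|r\|_2=1}\ \frac1K\sum_k\|\Pi_{\mathcal U_k^\perp}r\|_2^2 .$$

For $K=2$, the largest eigenvalue of $\Pi_{\mathcal U_0}+\Pi_{\mathcal U_1}$ on $\mathbf 1^\perp$ is $1+\cos\theta_2$. Hence $\alpha=\sin(\theta_2/2)$, which is exactly the quantity in the two-expert guarantee.

### 3.2 Related work

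Rolland et al. (2022) observe experimentally that random pairs of laws satisfy the rank condition. Schlaginhaufen and Kamgarpour (2023) use a nonvanishing determinant to find such a pair in every open set of laws. Zhang et al. (2024) verify a different, single-expert rank criterion for dense Dirichlet transition matrices.

The closest work is that of Schlaginhaufen and Kamgarpour (2024), who introduce principal angles to IRL and leave necessary conditions open. For $K>2$ they use the best pair of experts, and note that this may be loose. Since then, Schlaginhaufen and Kamgarpour (2026) have obtained fast rates and an asymptotic minimax lower bound in a norm defined by the instance. Villin et al. (2026) obtain fast transfer rates by selecting environments actively. Their warm-up length, and their guarantee for unseen dynamics, depend on how informative the available environments are. For dynamic games, Liu and Lin (2026) distinguish the rank of the identifying system from its weakest singular value. To our knowledge, none of these works determines how small such instance-dependent quantities can remain after perturbation.

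In numerical analysis, Sankar et al. (2006) prove polynomial smoothed bounds on condition numbers under dense perturbations, and under zero-preserving perturbations of symmetric matrices. They also note that a nonsymmetric bidiagonal matrix can stay exponentially ill-conditioned. The mechanism is a geometrically decaying approximate null vector, familiar from Toeplitz matrices (Reichel and Trefethen, 1992), and our queueing example realizes it within IRL. Rooted trees appear as obstructions to invertibility in a different sparse model in Huang et al. (2026). Our lower bound on the angle builds on the usual comparison of net sizes with small-ball probabilities (e.g., Rudelson and Vershynin, 2009). The new ingredient is a local, multiscale form of this comparison that yields the exact exponent.

**Limitations.** Genericity of the rank condition says nothing about the size of the angle. The next example shows that the angle can be exponentially small throughout a neighborhood whose radius does not shrink with $n$.

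**Example 3.3.** Let $G$ be the path on $\{0,\dots,n-1\}$, whose states are queue lengths, and let $A=2$ and $\gamma=0.9$. In each of three environments, a nonempty queue shrinks by one with probability $1/2$. A queue that is not full grows by one with the probability below. Otherwise its length is unchanged.

| | $\bar P^0$ | $\bar P^1$ | $\bar P^2$ |
|---|---|---|---|
| action 0 | 0.10 | 0.21 | 0.32 |
| action 1 | 0.20 | 0.32 | 0.44 |

In Appendix B we show that, for some $\sigma_0>0$ independent of $n$:

1. Every pair of nominal laws satisfies the rank condition.
2. If each $P^k\in\mathcal P_G$ is entrywise within $\sigma_0$ of $\bar P^k$, then every pair has $\theta_2\le Ce^{-cn}$. Learning from any pair requires $N^\star(\varepsilon)\ge ce^{cn}$ for $\varepsilon\le c\nu_0(0)$.
3. If the three laws are $\sigma_0$-smoothed, their joint angle is at least $\delta n^{-C}$ with probability at least $1-\delta$.

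In particular, reducing to the best pair of experts can lose an exponential factor for typical laws in this neighborhood.

### 3.3 Theoretical insights

**Nearly invisible rewards.** Call a reward $r$ *$\xi$-invisible* if its $\|\cdot\|_\infty$-distance to every $\mathcal U_k$ is at most $\xi$. If two entries of such a reward differ by $g>0$, then $\|\Pi_{\mathbf 1^\perp}r\|_2\ge g/\sqrt2$, and so
$$\alpha\le\sqrt{2nA}\,\xi/g.\tag{3}$$
Le Cam's two-point method turns such a reward into a statistical lower bound, provided it matters in some target environment.

**Lemma 3.4.** *Let $r\in\mathcal R$ be $\xi$-invisible. Suppose that $|Q_{P,r}(o,1)-Q_{P,r}(o,0)|\ge g>0$ for some $P\in\mathcal P_G$ and some state $o$. Then*
$$N^\star(\varepsilon)\ge\frac{4\tau^2}{9H^2\xi^2}\qquad\text{for all}\quad\varepsilon<\frac{\tau\nu_0(o)}{2HA^2}\tanh^2\Big(\frac g{2\tau}\Big).$$

The proof is in Appendix A. It also applies if the learner may query the experts at arbitrary states and needs to transfer only to the known law $P$.

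**Counting equations.** For potentials $v=(v_0,\dots,v_{K-1})$ and a function $f$ on $\mathcal S$, define
$$\operatorname{res}(v)=\max_{k,l}\|L_kv_k-L_lv_l\|_\infty,\qquad|\nabla f|(s)=\max_{s'\in\Gamma(s)}|f(s')-f(s)|.$$
A small angle corresponds to nonconstant potentials with a small residual. In the system $L_kv_k=L_0v_0$, the equations for action $0$ determine $v_1,\dots,v_{K-1}$ from $v_0$. Each state is then left with one unknown and
$$b=(K-1)(A-1)$$
equations. The perturbation changes an equation at $s$ by about $\sigma|\nabla v_k|(s)$, so it has little effect where the potentials are flat. We must therefore keep track of gradients at all scales.

**Growth of clusters.** Call $s$ *active* for $v$ if $\max_k|\nabla v_k|(s)\ge1$. A *cluster* of $v$ is a connected component of the subgraph induced by the active states. For $B\subseteq\mathcal S$, let
$$\Phi_B(v)=\frac1K\sum_k\sum_{s\in B}\log_+|\nabla v_k|(s).$$

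**Lemma 3.5.** *Let $c_1=\gamma/(24\Delta)$. There is a constant $C_1\ge2$ such that, for $\sigma$-smoothed laws and any $\eta\in(0,1]$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $v$ with $\operatorname{res}(v)\le1$, and every cluster $B$ of $v$ with $\Omega:=\max_{k,\,s\in B}|\nabla v_k|(s)\ge12H$,*
$$b\,\Phi_B(c_1\sigma v)+2\log\Omega\le(1+\eta)\Phi_B(v)+|B|\log\frac{C_1}\eta+\log\frac n\delta.\tag{4}$$

The proof is in Appendix D. Informally, $\Phi_B(v)$ is the cost of describing $v$ on $B$, and $b\Phi_B(c_1\sigma v)$ measures how unlikely $v$ is to satisfy the random equations. The term $2\log\Omega$ appears because neither the offset nor the scale of $v$ needs to be described.

### 3.4 Sharp bounds for smoothed transferability

Define
$$n_D=2(1+b+\dots+b^{D-1}).$$
This is the number of vertices of two complete $b$-ary trees with $D$ levels whose roots are joined by an edge. We first show that this tree supports hard instances.

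**Theorem 3.6.** *Let $K,A\ge2$, $D\ge1$ and $n\ge n_D$. There are a tree $G$ with $\Delta=b+2$, a state $o$, and deterministic nominal laws such that, for every $\sigma\le1/(30H)$, **every** $\sigma$-perturbation satisfies*
$$\alpha\le\sqrt{nA}\,(15H\sigma)^D\qquad\text{and}\qquad N^\star(\varepsilon)\ge\tau^2(15H\sigma)^{-2D}\quad\text{for }\varepsilon\le c\nu_0(o).$$

*Sketch of proof.* Start with a reward that is constant on each half of the tree. The nominal laws never cross between the halves, so this reward is invisible. The perturbation exposes it by violating $b$ equations at each root, by an amount of order $\sigma$. Each root has one child per equation, and adjusting the potential below that child repairs the equation. This creates errors of order $\sigma^2$ on the next level, and so on until the leaves. The full proof is in Appendix C. ∎

Our second main result shows that no graph with at most $n_D$ states has a larger exponent.

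**Theorem 3.7.** *Let $G$ be any connected graph, let the nominal laws in $\mathcal P_G$ be arbitrary, and let $\delta\in(0,1)$. For $\sigma$-smoothed laws, each of the following holds with probability at least $1-\delta$.*

*a) If $n\le n_D$, then $\alpha\ge\delta\,\sigma^D\Lambda^{-CD}$, where $\Lambda=n\log(e/(\sigma\delta))$.*

*b) If $K\ge3$ or $A\ge3$, then $\alpha\ge\delta\,n^{-C\log(2/\sigma)}$.*

*Sketch of proof.* Suppose that $v$ has largest gradient one and a tiny residual. We apply Lemma 3.5 to multiples of $v$, increasing the multiplier by about $1/\sigma$ each time. By (4), each step multiplies $\Phi$ by about $b$ and adds a term that grows linearly with the step number. This is the growth of the tree in Theorem 3.6, and after $D$ steps it requires more than $n_D$ states. The full proof is in Appendix E. ∎

Three points are worth noting. First, $b=1$ exactly when $K=A=2$. In that case the tree is a path and $n_D=2D$, which explains why this case alone is exponential. Second, Theorem 3.7 implies that the smoothed instances of Theorem 3.6 almost surely identify the reward up to a constant, so their difficulty is purely statistical. Third, the bounds on $\alpha$ do not involve the regularizer. For two experts, they can be inserted into the guarantee of Schlaginhaufen and Kamgarpour (2024) for any regularizer covered there.

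## 4 Algorithm

A standard plug-in estimator, based on the inversion of choice probabilities (Hotz and Miller, 1993), converts Theorem 3.7 into a sample bound. Collect $m$ trajectories of length one from each expert, form the empirical policies $\hat\pi^k$, and return
$$\hat r\in\arg\min_{r\in\mathcal R}\ \frac1K\sum_k\big\|\Pi_{\mathcal U_k^\perp}(r-\tau\log\hat\pi^k)\big\|_2^2.\tag{5}$$
If some expert is never observed at some state-action pair, return $\hat r=0$.

**Proposition 4.1.** *Let $\alpha>0$, $\varepsilon\in(0,1]$ and $m\ge Cn^2\log n/(\alpha^2\varepsilon)$. With probability at least $2/3$, the reward $\hat r$ is $\varepsilon$-transferable to every transition law.*

The proof is in Appendix A. Now fix $\Delta\ge b+2$ and a sufficiently small constant $\varepsilon>0$. The *smoothed sample complexity* $\bar N(n,\sigma)$ is the supremum, over graphs, initial distributions and nominal laws as in Section 3.1, of the median of $N^\star(\varepsilon)$ under $\sigma$-smoothing.

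**Corollary 4.2.** *Let $\sigma\le1/(30H)$.*

*a) For fixed $n=n_D$, we have $\bar N(n,\sigma)=\sigma^{-2D+o(1)}$ as $\sigma\to0$.*

*b) If $K=A=2$ and $\sigma$ is fixed, then $\tau^22^{n-1}\le\bar N(n,\sigma)\le n^{O(n)}$.*

*c) If $K\ge3$ or $A\ge3$, then $c\,n^{c\log(1/\sigma)}\le\bar N(n,\sigma)\le n^{C\log(1/\sigma)}$.*

*Proof.* The upper bounds follow from Proposition 4.1 and Theorem 3.7 with $\delta=1/4$. For the lower bounds, apply Theorem 3.6 with $\nu_0(o)\ge1/2$ and the largest $D$ such that $n_D\le n$. If $b=1$, then $D=\lfloor n/2\rfloor$, and $15H\sigma\le1/2$ gives b). If $b\ge2$, then $n<n_{D+1}\le b^{3D}$. Together with $\log(1/(15H\sigma))\ge c\log(1/\sigma)$, this gives c). ∎

For constant $\sigma$, part c) is a polynomial bound. For $\sigma=1/n$, it equals $n^{\Theta(\log n)}$, for every fixed choice of $K$ and $A$ with $b\geq 2$.

## 5 Conclusion

**Summary.** We determined how far random variation of local dynamics can improve the principal-angle guarantee for reward transfer. The smoothed exponent is the number of levels of a tree with branching factor $(K-1)(A-1)$. With two experts and two actions, transfer can be exponentially expensive throughout a neighborhood of ordinary queues. A third expert or action makes it polynomial at any constant noise level. The lower bounds are information-theoretic, so they cannot be avoided by a better algorithm or by another measure of dissimilarity between environments.

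**Limitations and future work.** The exponent of $\sigma$ is exact for $n=n_D$, and is located between two consecutive integers for other $n$. For $K=A=2$ and constant $\sigma$, a gap remains between $e^{\Omega(n)}$ and $e^{O(n\log n)}$. Theorem 3.7 requires an undirected graph and independent noise for each action. Directed graphs, and noise shared by all actions such as wind in a gridworld, are not covered. Finally, we required success for every bounded tabular reward, and lower-dimensional reward classes may behave better.

## References

- H. Cao, S. N. Cohen, L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- V. J. Hotz, R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 1993.
- H. Huang, M. Rudelson, K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.
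- H. Liu, Z. Lin. What variation identifies payoffs in a dynamic game? arXiv:2609.14069, 2026.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- A. Y. Ng, S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- L. Reichel, L. N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra and its Applications*, 1992.
- P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.
- M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 2009.
- A. Sankar, D. A. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 2006.
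- A. Schlaginhaufen, M. Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. *ICML*, 2023.
- A. Schlaginhaufen, M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024.
- A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
- Y. Zhang, W. Zhou, Y. Zhou. On reward transferability in adversarial inverse reinforcement learning: Insights from random matrix theory. arXiv:2410.07643, 2024.

# Appendix

## A Technical lemmas

### A.1 Three elementary facts

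For every $P\in\mathcal P_G$ and every $f$, the support condition gives
$$|(L_Pf)(s,a)-(1-\gamma)f(s)|\le|\nabla f|(s).\tag{6}$$
For $B\subseteq\mathcal S$, write $\bar B=\bigcup_{s\in B}\Gamma(s)$ and $\partial B=\bar B\setminus B$.

**Lemma A.1 (Maximum principle).** *Let $P\in\mathcal P_G$ and $w:\bar B\to\mathbb R$. If $|(L_Pw)(s,0)|\le\beta$ for $s\in B$ and $|w|\le H\beta$ on $\partial B$, then $|w|\le H\beta$ on $\bar B$.*

*Proof.* If $|w|$ attains its maximum on $\partial B$, we are done. If it does so at $s\in B$, then $|w(s)|\le\beta+\gamma|w(s)|$. ∎

**Lemma A.2 (Small-ball bound).** *Let $Z$ be uniform on the probability simplex in $\mathbb R^m$, and suppose $|f_i-f_j|=\omega>0$. Then $\langle Z,f\rangle$ has density at most $(m-1)/\omega$.*

*Proof.* Condition on all coordinates other than $i$ and $j$. Then $Z_i$ is uniform on $[0,T]$, where $T=Z_i+Z_j$, so the conditional density is at most $1/(T\omega)$. We have $T=1$ if $m=2$, and $T\sim\mathrm{Beta}(2,m-2)$ otherwise. In both cases $\mathbb E[1/T]=m-1$. ∎

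### A.2 Proof of Lemma 3.4

We compare the hypotheses $r^{\mathsf E}=0$ and $r^{\mathsf E}=r$. In environment $k$, the reward $r$ has the same optimal policy as a reward of sup-norm at most $\xi$. By (1) and the chain rule, the KL divergence between the two distributions of a transcript with $N$ observed actions is at most $NH^2\xi^2/(2\tau^2)$.

In the target $P$, the distribution $\pi_{P,0}(\cdot|o)$ is uniform, while two entries of $\pi_{P,r}(\cdot|o)$ have ratio at least $e^{g/\tau}$. Let $d$ be the $\ell_1$-distance between these distributions. Every entry of the second is within $d/2$ of $1/A$. Hence either $Ad/2\ge1$ or $(1+Ad/2)/(1-Ad/2)\ge e^{g/\tau}$. In both cases,
$$d\ge\frac2A\tanh\Big(\frac g{2\tau}\Big).$$

By (2) and Pinsker's inequality, an $\varepsilon$-optimal policy is within $\ell_1$-distance $\sqrt{2H\varepsilon/(\tau\nu_0(o))}<d/2$ of the optimal policy at $o$. No output can therefore succeed under both hypotheses. For a learner with success probability $2/3$, the two transcript distributions must have total variation distance at least $1/3$. Pinsker's inequality now gives $NH^2\xi^2/(2\tau^2)\ge2/9$. ∎

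### A.3 Proof of Proposition 4.1

Let $\pi^k$ be the policy of expert $k$. Since $\|Q\|_\infty\le H$, all its entries are at least $e^{-2H/\tau}/A$. Each sample thus equals any given state-action pair with probability at least $c/n$. Since $m\ge Cn\log n$, the multiplicative Chernoff bound and a union bound give, with probability at least $2/3$,
$$\max_k\|\log\hat\pi^k-\log\pi^k\|_2^2\le\zeta^2:=C'n^2\log n/m$$
for a constant $C'$.

Because $r^{\mathsf E}-\tau\log\pi^k\in\mathcal U_k$, the objective in (5) is at most $\tau^2\zeta^2$ at $r^{\mathsf E}$, and hence also at $\hat r$. The triangle inequality and Definition 3.2 yield
$$\alpha\,\|\Pi_{\mathbf 1^\perp}(\hat r-r^{\mathsf E})\|_2\le2\tau\zeta.$$
Constant shifts do not affect optimal policies. By (1) and (2), the suboptimality under any law is therefore at most $2\tau H^2\zeta^2/\alpha^2\le\varepsilon$. ∎

## B Proof of the claims in Example 3.3

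Fix $k\ne l$ and let $\mathbf e=(1,1)^\top$. Given $v_k$ and $v_l$, define
$$w_s=v_k(s)-v_l(s),\qquad y_s=\big(v_k(s+1)-v_k(s),\ v_l(s)-v_l(s+1)\big)^\top,\qquad y_{-1}=0.$$
Let $M_s^+$ and $M_s^-$ be the $2\times2$ matrices of up and down probabilities at $s$, with rows indexed by actions and columns by $k,l$. Since $y_{-1}=0$, we may set $M_0^-=\frac12\mathbf e\mathbf e^\top$. As $(1-\gamma)/\gamma=1/9$,
$$(L_kv_k-L_lv_l)(s,\cdot)=\gamma\big(\tfrac19w_s\mathbf e+M_s^-y_{s-1}-M_s^+y_s\big),\tag{7}$$
where the last term is absent for $s=n-1$. If the matrices $M_s^+$ with $s\le n-2$ are invertible, then (7) vanishes for all $s\le n-2$ exactly when
$$y_s=(M_s^+)^{-1}\big(\tfrac19w_s\mathbf e+M_s^-y_{s-1}\big),\qquad w_{s+1}=w_s+\mathbf e^\top y_s.\tag{8}$$
This is a linear recursion for $(w_s,y_{s-1})\in\mathbb R^3$. Its solutions $(v_k,v_l)$ are determined by $w_0$ and $v_k(0)$.

For the nominal laws, $M^-=\frac12\mathbf e\mathbf e^\top$. The column of $M^+$ for environment $k$ is $m_k(1.1,1.2)^\top-\mathbf e$, where $m_k=1+k/10$. Thus $M^+$ is invertible, and
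$$(M^+)^{-1}\mathbf e=\frac{(m_l,-m_k)^\top}{m_k-m_l}.$$
The entries of this vector sum to $-1$. The nominal recursion depends on $y_{s-1}$ only through $u_{s-1}=\mathbf e^\top y_{s-1}$, and it gives
$$u_s=-\tfrac19w_s-\tfrac12u_{s-1},\qquad w_{s+1}=w_s+u_s.\tag{9}$$
Its eigenvalues on $\mathbb R^3$ are therefore $0$ and the two roots of $z^2-\frac7{18}z-\frac12$. All have modulus below $0.93$.

*Claim 1.* Take $w_0=1$ and continue (9) for all $s\ge0$. Then $u_{-1}=0$, $u_0=-1/9$ and $u_{s+1}=\frac7{18}u_s+\frac12u_{s-1}$, so $u_s<0$ for every $s\ge0$. At the last state, (7) equals $-\gamma u_{n-1}\mathbf e\ne0$. By linearity, $L_kv_k=L_lv_l$ forces $w_0=0$. Both potentials are then constant, which proves the rank condition.

*Claim 2.* Choose a norm on $\mathbb R^3$ in which the nominal recursion has operator norm at most $0.94$. By continuity, there is $\sigma_0>0$, independent of $n$, such that every perturbed step (8) is well defined and has operator norm at most $0.95$.

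Solve (8) with $w_0=1$ and $v_k(0)=0$. Then $|w_s|+\|y_{s-1}\|_2\le C\,0.95^s$, and summing the increments gives $\|v_k\|_\infty\le C$. For a small constant $c_0$, the reward $r=c_0L_kv_k$ lies in $\mathcal R$. By (7), it is $C\,0.95^n$-invisible for the pair $k,l$. Moreover,
$$r(0,1)-r(0,0)=-c_0\gamma\,\big(P^k(1|0,1)-P^k(1|0,0)\big)\,(y_0)_1.$$
For the nominal laws, the last two factors are $m_k/10$ and $m_l/(9(m_k-m_l))$. After decreasing $\sigma_0$ if necessary, we thus have $|r(0,1)-r(0,0)|\ge c$. Inequality (3) now bounds the angle.

As the target, take $P^k$ with its row at $(0,1)$ replaced by its row at $(0,0)$. In this environment, $Q(0,1)-Q(0,0)=r(0,1)-r(0,0)$, so Lemma 3.4 gives the sample bound.

*Claim 3.* This is Theorem 3.7 b) with $K=3$ and $\Delta=3$. ∎

## C Proof of Theorem 3.6

*Step 1: The environments.* Take two adjacent roots $o,o'$ at level $0$. Give each vertex at a level below $D-1$ exactly $b$ children, labelled by the pairs $(k,a)$ with $1\le k\le K-1$ and $1\le a\le A-1$. Attach the remaining $n-n_D$ states as a path to one vertex of level $D-1$. These extra states are also assigned level $D-1$, and none of them counts as a child. Write $d(s)$ for the level of $s$.

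Under $\bar P^k$, action $a$ moves from $s$ to its child labelled $(k,a)$ if there is one, and otherwise stays at $s$. In particular, nothing moves under $\bar P^0$ or under action $0$. Fix any $\sigma$-perturbation, and put
$$\rho=15H\sigma\le\tfrac12,\qquad\gamma'=\gamma(1-\sigma).$$

*Step 2: The potentials.* Our unknowns are a number $x(s)$ for each child $s$, and numbers $w_k(s)$ for all $k\ge1$ and $s\in\mathcal S$. Set $v_0(o)=0$, $v_0(o')=1$, and $v_0(s)=v_0(\text{parent of }s)+x(s)$ for children. Extend $v_0$ along the attached path with zero increments, and let $v_k=v_0+w_k$. We restrict the unknowns to the box
$$|x(s)|\le\rho^{d(s)},\qquad|w_k(s)|\le3\gamma H\sigma\rho^{d(s)}.\tag{10}$$
In this box, $|\nabla v_0|(s)\le\rho^{d(s)}$, and $|w_k|\le\rho^{d(s)}$ on $\Gamma(s)$. Therefore
$$e_k:=\sigma\big[(Z^k-Z^0)v_0+Z^kw_k\big]\quad\text{satisfies}\quad|e_k(s,a)|\le3\sigma\rho^{d(s)}.$$
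Direct substitution gives
$$(L_kv_k-L_0v_0)(s,a)=\begin{cases}w_k(s)-\gamma'\big(w_k(s')+x(s')\big)-\gamma e_k(s,a)&\text{if $s$ has a child $s'$ labelled $(k,a)$},\\(1-\gamma')w_k(s)-\gamma e_k(s,a)&\text{otherwise.}\end{cases}\tag{11}$$

Consider the affine map that simultaneously replaces
$$w_k(s)\ \text{ by }\ \frac{\gamma e_k(s,0)}{1-\gamma'},\qquad x(s')\ \text{ by }\ \frac{w_k(s)-\gamma e_k(s,a)}{\gamma'}-w_k(s'),$$
where $s'$ is the child of $s$ labelled $(k,a)$. Since $1-\gamma'\ge1/H$, the new $w_k(s)$ obeys (10). Since $\gamma'\ge\gamma/2$, the new $x(s')$ has modulus at most
$$\big[2(3H\sigma+3\sigma)+3H\sigma\big]\rho^{d(s)}\le\rho^{d(s)+1}.$$
The map thus sends the box into itself, and it has a fixed point by Brouwer's theorem.

At a fixed point, (11) vanishes unless $d(s)=D-1$ and $a\ge1$. In that case it equals $\gamma(e_k(s,0)-e_k(s,a))$, which has modulus at most $6\sigma\rho^{D-1}$.

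*Step 3: The reward.* Let $r=\frac12L_0v_0$. By Step 2, it is $\xi$-invisible with $\xi=3\sigma\rho^{D-1}=\rho^D/(5H)$. Since nothing moves under $\bar P^0$,
$$\big|r(s,a)-\tfrac12(1-\gamma)v_0(s)\big|\le\gamma\sigma/2.\tag{12}$$
We have $\|v_0\|_\infty\le1+\sum_{i\ge1}\rho^i\le2$, so $r\in\mathcal R$. Also,
$$r(o',0)-r(o,0)\ge(1-\gamma)/2-\sigma\ge1/(3H).$$
By (3), $\alpha\le\sqrt{nA}\,\rho^D$.

*Step 4: The target.* Choose $P\in\mathcal P_G$ in which $o'$ is absorbing, action $0$ stays at $o$, and all other actions move from $o$ to $o'$. Let $Q$ and $V$ belong to $(P,r)$. By (12) and $\min_aQ\le V\le\max_aQ$,
$$V(o')\ge\frac{1-H\sigma}2,\qquad V(o)\le\frac\sigma2+\gamma\max\{V(o),V(o')\}.$$
If $V(o)\ge V(o')$, these inequalities would give $V(o)\le H\sigma/2<V(o')$. Hence $V(o)<V(o')$, and
$$V(o')-V(o)\ge(1-\gamma)V(o')-\frac\sigma2\ge\frac{1-\gamma}2-\sigma.$$
Consequently,
$$Q(o,1)-Q(o,0)\ge-\gamma\sigma+\gamma\Big(\frac{1-\gamma}2-\sigma\Big)\ge\frac{\gamma(1-\gamma)}4.$$
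Lemma 3.4 gives $N^\star(\varepsilon)\ge\frac{100}9\tau^2\rho^{-2D}$ for $\varepsilon\le c\nu_0(o)$. ∎

## D Proof of Lemma 3.5

We condition throughout on the rows for action $0$ in all environments. We first take a weighted union bound over integer-valued potentials, and then round an arbitrary $v$.

*Step 1: Patterns.* A *pattern* $\chi$ consists of a connected set $B$, distinct adjacent states $o,o'\in B$, an expert $j$, an integer $h\ge0$, and functions $u_0,\dots,u_{K-1}:\bar B\to\mathbb Z$ such that:

1. $u_j(o)=0$ and $u_j(o')=2^h$;
2. $u_j$ changes by at most $1$ across each edge between $B$ and $\partial B$;
3. $|u_k-u_j|\le4H$ on $\partial B$ for all $k$;
4. $|(L_ku_k-L_ju_j)(s,0)|\le3$ for all $s\in B$ and all $k$.

Under our conditioning, the patterns form a fixed countable set. A pattern is *realized* if
$$|(L_ku_k-L_lu_l)(s,a)|\le3\qquad\text{for all }k,l,\ s\in B,\ a\ge1.$$
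Let $p(\chi)$ be the conditional probability of this event.

Fix any $l$ and condition also on $P^l$. For $\chi$ to be realized, each of the independent variables $\gamma\sigma(Z^ku_k)(s,a)$ with $k\ne l$, $s\in B$ and $a\ge1$ must lie in a given interval of length $6$. By Lemma A.2,
$$p(\chi)\le\prod_{k\ne l}\prod_{s\in B}\min\Big\{1,\frac{6\Delta}{\gamma\sigma|\nabla u_k|(s)}\Big\}^{A-1}\qquad\text{for every }l.\tag{13}$$

*Step 2: A weighted union bound.* For each pair $(B,o)$, fix a breadth-first spanning tree of $B$ rooted at $o$. Then $o'$ is a child of $o$. For $s\in B\setminus\{o,o'\}$, let $z_s$ be the increment of $u_j$ from the parent of $s$ to $s$. We count the patterns with $|B|=m$ as follows.

- There are at most $nK\Delta^{2m}$ choices of $(B,o,o',j)$, because $B$ is the set of states visited by some walk of length $2(m-1)$ from $o$.
- Given these choices, $h$ and $z$ determine $u_j$ on $B$. Property 2 leaves at most $3^{\Delta m}$ choices for $u_j$ on $\partial B$.
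- Given $u_j$, let $w$ be the difference of two admissible choices of $u_k$. Then $|(L_kw)(\cdot,0)|\le6$ on $B$ and $|w|\le8H$ on $\partial B$. By Lemma A.1, $|w|\le8H$ on $\bar B$. Hence there are at most $(17H)^{\Delta m}$ choices for each $u_k$.

For $\eta\in(0,1]$, we have
$$\sum_{h\ge0}2^{-\eta h}\le\frac2\eta,\qquad\sum_{z\in\mathbb Z}(1+|z|)^{-1-\eta}\le\frac3\eta.$$
Consequently, for a large enough constant $C_2\geq 1$, the weights
$$W(\chi)=\frac1n\Big(\frac\eta{C_2}\Big)^{|B|}2^{-\eta h}\prod_{s\in B\setminus\{o,o'\}}(1+|z_s|)^{-1-\eta}$$
sum to at most $2^{-m}$ over the patterns with $|B|=m$. Their total is thus at most $1$. Take a union bound over the patterns with $p(\chi)\le\delta W(\chi)$. It shows that, with probability at least $1-\delta$,
$$\text{every realized pattern satisfies }p(\chi)>\delta W(\chi).\tag{14}$$
We work on this event from now on.

*Step 3: Rounding.* Let $v$, $B$ and $\Omega$ be as in the lemma. Choose $j$ to minimize $\sum_{s\in B}\log_+|\nabla v_j|(s)$. This sum is then at most $\Phi_B(v)$. Put $\omega=\max_{s\in B}|\nabla v_j|(s)$.

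States in $\partial B$ are inactive, so (6) and $\operatorname{res}(v)\le1$ give $|v_k-v_j|\le3H$ on $\partial B$. On $B$, they give $|L_k(v_k-v_j)|\le1+2\omega$. By Lemma A.1, $|v_k-v_j|\le H(3+2\omega)$ on $\bar B$. Hence
$$\Omega\le\omega+2H(3+2\omega)\le6H(1+\omega).$$
Since $\Omega\ge12H$, it follows that
$$\omega\ge\Omega/(12H)\ge1.\tag{15}$$

Both endpoints of an edge attaining $\omega$ are therefore active, and so lie in $B$. Name them $o,o'$ such that $v_j(o')-v_j(o)=\omega$. Set
$$h=\lfloor\log_2\omega\rfloor,\qquad\lambda=2^h/\omega\in(\tfrac12,1],\qquad u_k=\big\lfloor\lambda\,(v_k-v_j(o))\big\rfloor\ \text{ on }\bar B.$$
Property 1 holds by construction. Property 2 holds because $\partial B$ is inactive, and property 3 because $3H+1\le4H$. Subtracting a common constant from all potentials does not change the residual. Each rounding error takes values in $(-1,0]$, so its image under $L_k$ has modulus at most $1$. Thus $|L_ku_k-L_lu_l|\le3$ on $B\times\mathcal A$, and we have obtained a realized pattern $\chi$.

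*Step 4: Probability and weight of the rounded pattern.* If $c_1\sigma|\nabla v_k|(s)>1$, then $|\nabla v_k|(s)\ge4$, and hence
$$|\nabla u_k|(s)\ge\tfrac12|\nabla v_k|(s)-1\ge\tfrac14|\nabla v_k|(s).$$
Taking logarithms in (13) and averaging over $l$ gives
$$\log\frac1{p(\chi)}\ge b\,\Phi_B(c_1\sigma v).\tag{16}$$

For the weight, note that $\log(1+|z_s|)\le\log3+\log_+|\nabla v_j|(s)$. The two omitted states $o,o'$ both have $|\nabla v_j|=\omega$. Therefore
$$\sum_{s\in B\setminus\{o,o'\}}\log(1+|z_s|)\le\Phi_B(v)-2\log\omega+|B|\log3.$$
Using $1\le2^h\le\omega$ and $\eta\le1$, we obtain
$$\log\frac1{W(\chi)}\le\log n+|B|\log\frac{9C_2}\eta+(1+\eta)\Phi_B(v)-2\log\omega.\tag{17}$$
Since $|B|\ge2$, combining (14)–(17) proves (4) with $C_1=108HC_2$. ∎

## E Proof of Theorem 3.7

For parameters $\eta\in(0,1]$ and $I\in\mathbb N$ chosen below, define
$$\ell_1=\log\frac1{c_1\sigma},\qquad\ell_2=K\log\frac{C_1}\eta,\qquad\ell=\ell_1+\ell_2,\qquad t_i=\log\frac{12Hn}\delta+i\ell,\qquad T=t_I.$$
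We will show that, on the event of Lemma 3.5,
$$\operatorname{res}(v)\ge e^{-T}\max_{k,s}|\nabla v_k|(s)\qquad\text{for all }v.\tag{18}$$

*Step 1: A recursion across scales.* Suppose that (18) fails. After rescaling, there is a $v$ whose largest gradient equals $1$, attained at a state $s_0$, and with $\operatorname{res}(v)\le e^{-T}$. For $t\ge0$, let $B_t$ be the cluster of $e^tv$ containing $s_0$, and let $F(t)=\Phi_{B_t}(e^tv)$. The sets $B_t$ increase with $t$, and $0\le F(t)\le nt$. Every state of $B_t$ is active for $e^tv$, so
$$F(t+x)\ge F(t)+x|B_t|/K\qquad\text{for }x\ge0.\tag{19}$$
Define
$$F_i=F(t_i+\ell_2),\qquad X_i=\Phi_{B_{t_i}}(e^{t_i-\ell_1}v),\qquad R_i=F(t_i)+\ell_2|B_{t_i}|/K.$$
For $1\le i\le I$, we have
$$F_{i-1}\le X_i,\qquad R_i\le F_i,\qquad R_i\le X_i+n\ell.\tag{20}$$
The first inequality uses $t_i-\ell_1=t_{i-1}+\ell_2$ and the monotonicity of $B_t$. The second is (19). The third holds because multiplying the potentials by $e^{\ell_1}$ increases $\Phi_B$ by at most $n\ell_1$ for a fixed set $B$.

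Now apply Lemma 3.5 to $e^{t_i}v$ and $B_{t_i}$, for which $\Omega=e^{t_i}\ge12H$. Since $2t_i-\log(n/\delta)\ge2i\ell+2$, it yields
$$bX_i+2i\ell+2\le R_i+\eta F(t_i)\qquad\text{for }1\le i\le I.\tag{21}$$

*Step 2: Parameters for part a).* The claimed bound decreases with $D$, so we may take the least $D$ with $n\le n_D$. Then $D\le n$. Let $I=D$ and $\eta=\Lambda^{-p}$ with $p\ge1$. We have $nT\le Cp\Lambda^3$. Since $\Lambda\ge2$, a large enough constant $p$ ensures $\eta nT\le1$. Inequality (21) then gives $bX_i+2i\ell<R_i$. By (20),
$$F_i\ge bF_{i-1}+2i\ell\quad(1\le i\le D),\qquad n\ell>(b-1)F_{D-1}+2D\ell.$$

Define $\phi_0=0$ and $\phi_i=b\phi_{i-1}+2i$. By induction, $F_i\ge\phi_i\ell$. The differences $\psi_i=\phi_i-\phi_{i-1}$ satisfy $\psi_1=2$ and $\psi_i=b\psi_{i-1}+2$, so $\psi_i=n_i$. It follows that
$$n>(b-1)\phi_{D-1}+2D=\psi_D=n_D,$$
a contradiction. Thus (18) holds, with $e^{-T}\ge\delta\sigma^D\Lambda^{-CD}$.

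*Step 3: Parameters for part b).* Here $b\ge2$. Let $\eta=1/2$ and $I=1+\lceil\log_{4/3}(3n)\rceil$. Since $F(t_i)\le R_i$, inequality (21) gives $2X_i+2\ell\le\frac32R_i$. By (20),
$$F_i\ge\tfrac43(F_{i-1}+\ell)\qquad\text{and}\qquad F_{i-1}\le X_i<3n\ell.$$
The first inequality implies $F_{I-1}\ge(4/3)^{I-1}\ell\ge3n\ell$, which contradicts the second. Since $\ell\le C\log(2/\sigma)$, (18) holds with $e^{-T}\ge\delta n^{-C\log(2/\sigma)}$.

*Step 4: From residuals to the angle.* Let $r$ attain the minimum in Definition 3.2, and choose $v_k$ with $L_kv_k=\Pi_{\mathcal U_k}r$. Then $\|r-L_kv_k\|_\infty\le\sqrt K\alpha$, so $\operatorname{res}(v)\le2\sqrt K\alpha$. By (18), all gradients of $v_0$ are at most $g=2\sqrt K\alpha e^T$.

Since $G$ is connected, (6) shows that $L_0v_0$ is within $ng$ of a constant in sup-norm. Hence $r$ is within $3n\sqrt K\alpha e^T$ of a constant. As $r\perp\mathbf 1$ and $\|r\|_2=1$, we conclude that
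$$\alpha\ge\frac{e^{-T}}{3n\sqrt{nAK}}.$$
Inserting the bounds on $e^{-T}$ from Steps 2 and 3, and enlarging $C$, proves both parts. ∎
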